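# Asymptotically Optimal Intermediate Gradient Methods for Constrained Problems with Relative Inexactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex minimization over a closed convex set when the gradient is available only at feasible points and only with relative error $\hat\varepsilon$. We find leading constants in the worst-case complexity of deterministic methods, in unrestricted dimension, for problems whose gradient vanishes at the solution.

Let the objective be $L$-smooth and $\mu$-strongly convex, and let $\hat\varepsilon=\sigma\sqrt{\mu/L}$ with fixed $\sigma\in(0,2)$. As $\mu/L\to0$, the best linear rate for the distance to the solution is $1-(r_*(\sigma)+o(1))\sqrt{\mu/L}$. Here $r_*(\sigma)=\sqrt{1-\sigma^2/2}$ for $\sigma\le1$ and $r_*(\sigma)=(2-\sigma)/\sqrt2$ for $\sigma\ge1$.

For convex objectives, let the number $N$ of oracle calls grow with $s=\hat\varepsilon N/\sqrt2$ fixed. If $s\le\pi/4$, the best accuracy from initial distance $R_0$ is $(1+o(1))\,\hat\varepsilon^2LR_0^2/(2\sin^2s)$. For larger $s$, our upper and lower bounds differ asymptotically by less than 9%. One projected method gives all the upper bounds.

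## 1 Introduction

A gradient obtained by solving an auxiliary problem, such as an adjoint equation or a lower-level problem, is usually accurate only to a certain number of digits. Polyak's relative noise model [13] describes this situation:
$$\|\widetilde\nabla f(x)-\nabla f(x)\|_2\le\hat\varepsilon\|\nabla f(x)\|_2 .$$
On smooth strongly convex unconstrained problems, gradient descent tolerates any $\hat\varepsilon<1$. The effect of such noise on accelerated methods was studied in [2, 6, 19].

Kornilov et al. [11] analyzed intermediate methods, in the sense of [3], in this model. Without constraints, they obtained the accuracy $O(LR_0^2/N^2+\hat\varepsilon^2LR_0^2)$ for convex functions. For strongly convex functions, they obtained the accelerated linear rate when $\hat\varepsilon\lesssim\sqrt{\mu/L}$. They also considered constrained problems with gradients evaluated on the feasible set. Among their open directions is to find the optimal method and its coefficients for a given noise level, as Taylor and Drori [14] did for exact gradients.

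The unconstrained bounds have since been improved. For $\hat\varepsilon\le1/3$, the complexity is $O(\sqrt{L/\mu}+\hat\varepsilon L/\mu)$ by [20] and $O(\sqrt{L/\mu}+\hat\varepsilon^2L/\mu)$ by [16, 21], up to a logarithm. Vasin and Gasnikov [18] proved a lower bound for linear-span methods. At the scale $\hat\varepsilon\asymp\sqrt{\mu/L}$, its leading term does not depend on the noise. For constrained problems, Hallak and Levy [8] analyzed the projected and conditional gradient methods. Optimal constants are known for exact gradients [4, 5, 9, 10, 14, 17], but we know of no published counterpart for relative noise.

In this paper we obtain such constants for the constrained problem. We consider deterministic methods with feasible queries, in unrestricted dimension, on problems with $\nabla f(x^*)=0$. For $\hat\varepsilon=\sigma\sqrt{\mu/L}$ with fixed $\sigma\in(0,2)$, the number of calls needed for accuracy $\varepsilon$ is
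$$\frac{1+o(1)}{2r_*(\sigma)}\sqrt{\frac L\mu}\,\ln\frac{LR_0^2}{\varepsilon},\qquad r_*(\sigma)=\begin{cases}\sqrt{1-\sigma^2/2},&0\le\sigma\le1,\\ (2-\sigma)/\sqrt2,&1\le\sigma\le2,\end{cases}\tag{1}$$
where first $\varepsilon\to0$ and then $\mu/L\to0$. For convex functions, we find the optimal accuracy as $N\to\infty$ with $\hat\varepsilon N$ fixed, except on one bounded interval of $\hat\varepsilon N$. On that interval we find it within a factor 1.09.

Thus both unconstrained estimates of [11] extend to this setting, and here their order cannot be improved. In particular, the guarantees of [16, 21] do not extend to it.

Our algorithm modifies the Similar Triangles Method [7] by the long steps of [10, 14, 17]. Proximal methods with such steps appear in [9, 15]. Our hard functions build on those of Drori [4] and Drori and Taylor [5], combined with the standard resisting oracle [1, 12]. The new ingredient is a slowly turning gradient component normal to the boundary. It lets the noise hide part of the tangential component.

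**Paper organization**

Sect. 2 fixes the model. Sect. 3 presents the method and its rates, and Sect. 4 gives the lower bounds. Full proofs are in the Appendix (Sect. 6).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and consider
$$\min_{x\in Q}f(x),\tag{2}$$
where $Q\subseteq\mathbb R^n$ is closed and convex. We denote a solution by $x^*$ and the starting point by $x^0\in Q$, and put $R_0=\|x^0-x^*\|$.

**Assumption 1 (Smoothness).** The gradient of $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** The function $f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu<L$. We put $q=\mu/L$.

**Assumption 3 (Relative noise).** The oracle can be called only at points $x\in Q$. It returns $f(x)$ and a vector $\widetilde\nabla f(x)$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\le\hat\varepsilon\|\nabla f(x)\|$, where $0<\hat\varepsilon<1$.

We use the following standard inequality.

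**Proposition 2.1.** *If $h$ is convex on $\mathbb R^n$ and has a 1-Lipschitz gradient, then for all $x,y$,*
$$h(x)\ge h(y)+\langle\nabla h(y),x-y\rangle+\tfrac12\|\nabla h(x)-\nabla h(y)\|^2 .$$

A *method* is any deterministic procedure that knows $Q,x^0,L,\mu,\hat\varepsilon$, makes at most $N$ oracle calls, and returns $\hat x\in Q$. The minimax risk is
$$\mathcal E_N(q,\hat\varepsilon)=\inf_{\text{methods}}\ \sup\ \frac{f(\hat x)-f(x^*)}{LR_0^2}.$$
The supremum is over all dimensions and all problems and oracles satisfying Assumptions 1–3 with $\nabla f(x^*)=0$ and $R_0>0$. The condition $\nabla f(x^*)=0$ makes the noise vanish at the solution, as it does without constraints. Theorem 3.2 below also covers $\nabla f(x^*)\ne0$.

## 3 Projected Intermediate Method with Relative Noise in Gradient

Each iteration of the following method uses one noisy gradient, one projection and no function values.

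> **Algorithm 1. Projected Intermediate Method (PIM).**
>
> **Require:** $x^0\in Q$, intermediate parameter $u\in(0,1]$, slack $\eta\in(0,1)$, $A_0\ge0$, weights $\alpha_k>0$.
>
> Set $y^0=z^0=x^0$. For $k=0,1,\dots$:
>
> 1. $A_{k+1}=A_k+u\alpha_k$ and $\lambda_k=\alpha_k/(A_k+\alpha_k)$.
> 2. $\tau_k=\alpha_k/(A_{k+1}+(1-\eta)A_k)$ if $k\ge1$, and $\tau_0=\alpha_0/A_1$.
> 3. $x^k=(1-\lambda_k)y^k+\lambda_kz^k$.
> 4. $z^{k+1}=\arg\min_{z\in Q}\big\{\langle\widetilde\nabla f(x^k),z\rangle+\frac{(1-\eta)\mu}2\|z-x^k\|^2+\frac{L\tau_k}2\|z-z^k\|^2\big\}$.
> 5. $y^{k+1}=x^k+\tau_k(z^{k+1}-z^k)$.

The parameter $u$ is the share of each weight that counts towards convergence. The remaining share is spent on absorbing noise.

### 3.1 Convex case

**Theorem 3.1.** *Let Assumptions 1–3 hold with $\mu=0$ and $\hat\varepsilon\le2^{-5/2}$, and let $\nabla f(x^*)=0$. Put $\eta=\hat\varepsilon^{2/5}$ and $\omega=\hat\varepsilon/\sqrt{1-\eta}$. Run PIM with $u=1$, $A_0=0$ and $\alpha_k>0$ defined by*
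$$\alpha_k^2=(1-\omega^2A_k)\big(\alpha_k+(2-\eta)A_k\big).\tag{3}$$
*Given $N\ge1$, stop at the first index $K$ with $K=N$ or $1-\omega^2A_K<\eta$. Then all iterates lie in $Q$, and*
$$f(y^K)-f(x^*)\le\frac{\hat\varepsilon^2LR_0^2}{2(1-\eta)^2\sin^2\big(\min\{\hat\varepsilon N/\sqrt2,\ \pi/2\}\big)}.$$

**Sketch of the proof.** In Lemma 6.1 the noise acts as negative strong convexity, and the lemma gives $f(y^K)-f(x^*)\le LR_0^2/(2A_K)$. By (3), each step increases the angle $\arcsin(\omega\sqrt{A_k})$ by at least $\hat\varepsilon/\sqrt2$. For the full proof, see Sect. 6.1.

### 3.2 Strongly convex case

**Theorem 3.2.** *Fix $\sigma\in(0,2)$ and $0<r<r_*(\sigma)$. There are $\eta,q_0\in(0,1)$, depending only on $\sigma$ and $r$, with the following property. Let Assumptions 1–3 hold with $0<q\le q_0$ and $\hat\varepsilon=\sigma\sqrt q$. Run PIM with*
$$u=\min\{1,2-\sigma\},\qquad A_0=1,\qquad\alpha_k=2r\sqrt q\,A_k/u .$$
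*Then all iterates lie in $Q$, and for all $N\ge1$,*
$$\|z^N-x^*\|^2\le\frac{2R_0^2}{r^2q}\,(1+2r\sqrt q)^{-N}+\frac{\hat\varepsilon^2\|\nabla f(x^*)\|^2}{2\eta r^2\mu^2}.$$
*In particular, $\mathcal E_N(q,\sigma\sqrt q)\le(r^2q)^{-1}(1+2r\sqrt q)^{-N}$.*

**Sketch of the proof.** For small $\eta$ and $q$, Lemma 6.1 permits these weights whenever
$$r^2<u\Big(1-\frac{\sigma^2}{2(2-u)}\Big).$$
For the stated $u$, the right side equals $r_*(\sigma)^2$. For the full proof, see Sect. 6.1.

**PIM discussion**

When $r$ is close to $r_*(\sigma)$ and $\eta,q$ are small, the coefficients for $k\ge1$ are
$$\lambda_k\approx2\tau_k,\qquad\tau_k\approx\sqrt{\max\{q-\hat\varepsilon^2/2,\ q/2\}}.$$
Up to $\hat\varepsilon=\sqrt{\mu/L}$, the noise costs as much as replacing $\mu$ by $\mu-\hat\varepsilon^2L/2$. Beyond this level the coefficients stop changing to leading order, and the exponent decreases linearly in $\hat\varepsilon$. No restarts are needed.

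## 4 Lower Bounds with Relative Noise in Gradient

Both theorems of this section use only sign constraints on some of the coordinates: $Q=\mathbb R^{2M+2}\times\mathbb R_+^{M+1}$ for a suitable $M\ge N$.

### 4.1 Convex case

**Theorem 4.1.** *(a) For all $N\ge1$ and $\hat\varepsilon\in(0,1)$, we have $\mathcal E_N(0,\hat\varepsilon)\ge\hat\varepsilon^2/2$.*

*(b) Fix $s>0$ and let $\hat\varepsilon=\sqrt2\,s/N$. As $N\to\infty$,*
$$\mathcal E_N(0,\hat\varepsilon)\ge(1-o(1))\frac{\hat\varepsilon^2}{2\Phi(s)},\qquad\Phi(s)=\begin{cases}\sin^2s,&s\le\pi/4,\\ \min\{1,\ s+\frac12-\frac\pi4\},&s\ge\pi/4.\end{cases}$$

This matches Theorem 3.1 for $s\le\pi/4$ and for $s\ge\pi/2$. In between, the limiting ratio of the two bounds is $\Phi(s)/\sin^2s\le2/(1+\sin1)<1.09$.

### 4.2 Strongly convex case

**Theorem 4.2.** *Fix $\sigma\in(0,2]$ and $r>r_*(\sigma)$. There is $q_0>0$ such that the following holds for $0<q\le q_0$, $\hat\varepsilon=\sigma\sqrt q$ and all $N\ge1$. For every method there is a problem satisfying Assumptions 1–3, with $\nabla f(x^*)=0$ and $R_0>0$, on which*
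$$\|\hat x-x^*\|^2\ge\tfrac12R_0^2\,(1+2r\sqrt q)^{-N}.$$
*In particular, $\mathcal E_N(q,\sigma\sqrt q)\ge\frac q4(1+2r\sqrt q)^{-N}$.*

Theorems 3.2 and 4.2 together give (1).

**Sketch of the proofs.** The solution is a sum of orthogonal vectors, and each call reveals one of them. The true gradient also contains a multiple of the sum of all unrevealed vectors. The oracle deletes this part, which is admissible because the normal component of the gradient is large. Lemma 6.2 reduces the construction to scalar inequalities, which we solve in Sect. 6.2.

**Lower bounds discussion**

The risk is nondecreasing in $\hat\varepsilon$, and $r_*(2)=0$. Hence, for $\hat\varepsilon\ge2\sqrt{\mu/L}$, no method guarantees a rate $1-c\sqrt{\mu/L}$ with an absolute constant $c>0$. Feasibility of the queries is essential here. If the oracle could be called everywhere, the hard problems could be solved as unconstrained ones by [16, 21].

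Theorem 4.1(a) may seem to conflict with the estimate for the adaptive constrained method in the 2023 arXiv version of [11], whose noise term contains a free constant. The proof of that estimate applies the convexity inequality with $\widetilde\nabla f$ in place of $\nabla f$. Assumption 3 does not justify that step.

## 5 Conclusions and future plans

For deterministic methods with feasible queries and $\nabla f(x^*)=0$, we found the leading term of the optimal linear rate for every fixed $\sigma=\hat\varepsilon\sqrt{L/\mu}\in(0,2)$, together with coefficients that attain it. In the convex case the leading constant is found except for $\pi/4<\hat\varepsilon N/\sqrt2<\pi/2$, where our bounds do not match. That interval, exact values for finite $L/\mu$ and $N$, and lower bounds for randomized methods are not settled here.

## 6 Appendix

### 6.1 PIM missing proofs

Dividing $f$ by $L$ does not change the iterates. So in this subsection $L=1$ and $\mu=q$.

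**Lemma 6.1.** *Let Assumptions 1–3 hold. Put $g_*=\nabla f(x^*)$, and suppose that $g_*=0$ if $\mu=0$. Define*
$$\nu=\frac{\hat\varepsilon^2(1+\mu/\eta)}{2(2-u)}+\eta\mu,\qquad m=(1-\eta)^2\mu-\frac\nu{1-\eta},\qquad\Gamma_k=\alpha_k\tau_k,\qquad\Delta=\frac{\hat\varepsilon^2\|g_*\|^2}{4\eta\mu},$$
*with $\Delta=0$ if $\mu=0$. Let*
$$h(x)=f(x)-f(x^*)-\langle g_*,x-x^*\rangle-\tfrac{(1-\eta)\mu}2\|x-x^*\|^2\ge0 .$$
*Suppose that $\tau_0\le1$ and, for $1\le k<N$,*
$$\tau_k\le\lambda_k,\qquad\eta^2\alpha_{k-1}\ge2(\mu+\nu)A_k,\qquad\Gamma_k\le\Gamma_{k-1}+2m\alpha_{k-1}.\tag{4}$$
*Then the points generated in the first $N$ iterations of PIM lie in $Q$, and*
$$A_Nh(y^N)+\frac{\Gamma_{N-1}+2m\alpha_{N-1}}2\|z^N-x^*\|^2\le\frac{A_0+\Gamma_0}2R_0^2+\Delta\sum_{k<N}\alpha_k.\tag{5}$$

*Proof.* We have $y^1=(1-\tau_0)x^0+\tau_0z^1$ and
$$y^{k+1}=(1-\lambda_k)y^k+(\lambda_k-\tau_k)z^k+\tau_kz^{k+1}.$$
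Feasibility follows by induction.

Translate so that $x^*=0$. Within this proof, redefine $x^N=y^N$ and $\alpha_N=0$. All sums run over $0\le k<N$ unless stated otherwise. Put
$$p_k=\nabla h(x^k),\qquad\theta_k=\widetilde\nabla f(x^k)-\nabla f(x^k),\qquad\delta_k=z^{k+1}-z^k .$$
Let $b_k=\alpha_k-\tau_kA_{k+1}$. Then $b_0=0$, and $b_k=(1-\eta)\tau_kA_k$ for $1\le k<N$. Split $\alpha_k\delta_k=v_k+w_k$, where $v_k=\tau_kA_{k+1}\delta_k$ and $w_k=b_k\delta_k$. We have $w_0=0$, and we set $w_N=0$.

*Step 1: two families of inequalities.* Lines 3 and 5 of the algorithm give
$$A_{k+1}(x^{k+1}-x^k)=\alpha_{k+1}(z^{k+1}-x^{k+1})+v_k.$$
Hence, by Proposition 2.1,
$$A_{k+1}\big(h(x^{k+1})-h(x^k)\big)-\langle p_{k+1},\alpha_{k+1}(z^{k+1}-x^{k+1})+v_k\rangle+\tfrac{A_{k+1}}2\|p_{k+1}-p_k\|^2\le0.\tag{6}$$
Next, test the optimality condition of line 4 at $x^*$ with weight $\alpha_k$. If $k<N-1$, test it also at $z^{k+2}$ with weight $b_{k+1}$. Adding gives
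$$\big\langle p_k+g_*+\theta_k+(1-\eta)\mu z^{k+1}+\tau_k\delta_k,\ \alpha_kz^{k+1}-w_{k+1}\big\rangle\le0.\tag{7}$$
We sum (6) and (7) over $k$ and bound the left side from below.

*Step 2: terms without noise.* The function values sum to
$$A_Nh(y^N)-A_0h(x^0)-u\sum\alpha_kh(x^k).$$
Since $z^0=x^0$, $\alpha_N=0$ and $w_0=w_N=0$, the terms linear in the vectors $p_k$ sum to
$$\sum\alpha_k\langle p_k,x^k\rangle+\sum\langle p_{k+1}-p_k,\ w_{k+1}-v_k\rangle .$$
The terms with $g_*$ sum to $\sum\langle g_*,(\alpha_k-b_k)z^{k+1}+b_kz^k\rangle$. This is nonnegative, because $0\le b_k\le\alpha_k$ and $\langle g_*,z\rangle\ge0$ on $Q$.

Completing the square gives
$$\langle p_{k+1}-p_k,w_{k+1}-v_k\rangle+\tfrac{A_{k+1}}2\|p_{k+1}-p_k\|^2\ge-\frac{\|w_{k+1}\|^2}{2A_{k+1}}+\tau_k\langle\delta_k,w_{k+1}\rangle-\frac{\tau_k^2A_{k+1}}2\|\delta_k\|^2 .$$
We also have
$$\langle\tau_k\delta_k,\alpha_kz^{k+1}-w_{k+1}\rangle=\tfrac{\Gamma_k}2\big(\|z^{k+1}\|^2-\|z^k\|^2+\|\delta_k\|^2\big)-\tau_k\langle\delta_k,w_{k+1}\rangle .$$
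When these two relations are added, the mixed products cancel and the terms with $\|\delta_k\|^2$ combine to $\frac12\tau_kb_k\|\delta_k\|^2$. This is zero for $k=0$ and equals $\|w_k\|^2/(2(1-\eta)A_k)$ for $k\ge1$. Summed over $k$, the two relations therefore contribute at least
$$\sum\frac{\Gamma_k}2\big(\|z^{k+1}\|^2-\|z^k\|^2\big)+\sum_{k=1}^{N-1}\frac\eta{2A_k}\|w_k\|^2.\tag{8}$$

*Step 3: the noise.* Apart from $A_Nh(y^N)-A_0h(x^0)$, the remaining terms are $\sum\alpha_kT_k$, where
$$T_k=\langle p_k,x^k\rangle-uh(x^k)+\langle\theta_k+(1-\eta)\mu z^{k+1},\zeta_k\rangle,\qquad\zeta_k=z^{k+1}-w_{k+1}/\alpha_k .$$
The function $\bar h=h-\frac{\eta\mu}2\|\cdot\|^2$ is convex and 1-smooth, with $\bar h(0)=0$ and $\nabla\bar h(0)=0$. Apply Proposition 2.1 to $\bar h$ at the points $0$ and $x^k$, in both orders. It shows that each of $h(x^k)$ and $\langle p_k,x^k\rangle-h(x^k)$ is at least
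$$\frac{\|\nabla\bar h(x^k)\|^2+\eta\mu\|x^k\|^2}2\ge\frac{\|\nabla f(x^k)-g_*\|^2}{2(1+\mu/\eta)}.$$
The last inequality is Cauchy–Schwarz applied to $\nabla f(x^k)-g_*=\nabla\bar h(x^k)+\mu x^k$.

Put $B=\|\nabla f(x^k)-g_*\|$, so that $\|\theta_k\|\le\hat\varepsilon(B+\|g_*\|)$. By Young's inequality,
$$\langle p_k,x^k\rangle-uh(x^k)+\langle\theta_k,\zeta_k\rangle\ge\frac{(2-u)B^2}{2(1+\mu/\eta)}-\hat\varepsilon(B+\|g_*\|)\|\zeta_k\|\ge-\nu\|\zeta_k\|^2-\Delta .$$
For any vectors $z,w$,
$$\|z-w\|^2\le\frac{\|z\|^2}{1-\eta}+\frac{\|w\|^2}\eta,\qquad\langle z,z-w\rangle\ge(1-\eta)\|z\|^2-\frac{\|w\|^2}\eta .$$
Therefore
$$\alpha_kT_k\ge m\alpha_k\|z^{k+1}\|^2-\frac{\mu+\nu}{\eta\alpha_k}\|w_{k+1}\|^2-\alpha_k\Delta.\tag{9}$$

*Step 4: summation.* Add (8) and the sum of (9). By (4), the coefficients of $\|w_k\|^2$ and $\|z^k\|^2$ are nonnegative for $1\le k<N$. Dropping these terms and using $h(x^0)\le R_0^2/2$ gives (5). ∎

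**Full proof of Theorem 3.1**

Here $\eta\le1/2$, $\nu=\hat\varepsilon^2/2$, $2m=-\omega^2$ and $h=f-f(x^*)$. For all $k<K$ we have $\tau_k=\alpha_k/(\alpha_k+(2-\eta)A_k)\le\lambda_k$, and $\tau_0=1$.

By (3), $\Gamma_k=1-\omega^2A_k$. We use this formula to define $\Gamma_K$ as well. Then $\Gamma_{k+1}=\Gamma_k+2m\alpha_k$, so the first and third conditions in (4) hold.

Let $k<K$, so that $\Gamma_k\ge\eta$. Equation (3) gives $\alpha_k\le\Gamma_k+\sqrt{2\Gamma_kA_k}$. Since $\omega^2A_k\le1$ and $\omega^2\le2\eta^5$,
$$\omega^2\alpha_k\le\Gamma_k\big(\omega^2+\omega\sqrt{2/\eta}\big)\le\Gamma_k(2\eta^5+2\eta^2)<\Gamma_k .$$
Thus $\Gamma_{k+1}>0$, and so $\hat\varepsilon^2A_{k+1}<1$. Equation (3) also gives $\alpha_k^2\ge\eta A_{k+1}$. Hence
$$\eta^2\alpha_k\ge\hat\varepsilon\sqrt{A_{k+1}}\ge\hat\varepsilon^2A_{k+1},$$
which is the second condition in (4). Lemma 6.1, applied to $K$ iterations, yields $f(y^K)-f(x^*)\le R_0^2/(2A_K)$.

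Define $\varphi_k\in[0,\pi/2)$ by $\sin\varphi_k=\omega\sqrt{A_k}$, so that $\Gamma_k=\cos^2\varphi_k$. By (3),
$$(A_{k+1}-A_k)^2\ge(1-\eta)\Gamma_k(A_{k+1}+A_k)\ge\tfrac{1-\eta}2\,\Gamma_k\big(\sqrt{A_{k+1}}+\sqrt{A_k}\big)^2 .$$
This means $\sin\varphi_{k+1}-\sin\varphi_k\ge\frac{\hat\varepsilon}{\sqrt2}\cos\varphi_k$. Concavity of the sine then gives $\varphi_{k+1}-\varphi_k\ge\hat\varepsilon/\sqrt2$.

If $K=N$, then $\varphi_K\ge\hat\varepsilon N/\sqrt2$. Otherwise $\sin^2\varphi_K>1-\eta$. In both cases the claim follows from $1/A_K=\omega^2/\sin^2\varphi_K$. ∎

**Full proof of Theorem 3.2**

Put $a=2r\sqrt q/u$ and $\tau=a/(2-\eta+ua)$. Then $A_k=(1+ua)^k$ and $\lambda_k=a/(1+a)$. Also $\tau_0=a/(1+ua)\ge\tau$, and $\tau_k=\tau$ for $k\ge1$.

Our choice of $u$ satisfies $1-\frac{\sigma^2}{2(2-u)}=r_*(\sigma)^2/u$. Since $r<r_*(\sigma)$, we can fix $\eta$ so small that
$$\frac{2r^2}{u(2-\eta)}<(1-\eta)^2-\frac1{1-\eta}\Big(\frac{\sigma^2}{2(2-u)}+\eta\Big).$$
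The right side is the limit of $m/q$ as $q\to0$. Moreover, $a$ is of order $\sqrt q$, while $\nu=O(q)$. So for all sufficiently small $q$,
$$a\le1-\eta,\qquad\eta^2a\ge2(q+\nu)(1+ua),\qquad ua\tau\le\frac{4r^2q}{u(2-\eta)}\le2m .$$
The first inequality gives $\tau_0\le1$ and $\tau\le\lambda_k$. The second is the second condition in (4). The third gives, for all $k\ge0$,
$$\Gamma_k+2m\alpha_k\ge a\tau A_k(1+ua)=a\tau A_{k+1}=\Gamma_{k+1}.$$
Thus Lemma 6.1 applies. Since $\Gamma_0\le1$ and $\sum_{k<N}\alpha_k\le A_N/u$, it gives
$$\|z^N-x^*\|^2\le\frac{2R_0^2}{a\tau A_N}+\frac{2\Delta}{ua\tau}.$$
Finally, $a\tau\ge ua\tau\ge(ua)^2/3\ge r^2q$, which proves the distance bound. If $g_*=0$, then $f(z^N)-f(x^*)\le\frac12\|z^N-x^*\|^2$, which proves the bound on $\mathcal E_N$. ∎

### 6.2 Lower bounds missing proofs

The risk does not change when $f$ is rescaled. In this subsection we take $L=1+\mu$, so that $\mu=q/(1-q)$.

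**Lemma 6.2.** *Let $\beta\ge0$ and $0\le\rho<\vartheta\le1$. Put $b=\beta-\mu$ and $\gamma=\beta^2(\hat\varepsilon^{-2}-1)$. Let $c_0,\dots,c_M$ and $D_0,\dots,D_M$ be positive. Suppose that for $0\le j<M$ we have $D_{j+1}\ge\vartheta D_j$ and*
$$(1-b)\Big(c_j-(c_{j+1}-b)\frac{D_{j+1}}{D_j}\Big)\ge\max\Big\{c_j(c_j-b)+\frac{\gamma(1-\rho)}{1-\rho^2/\vartheta},\ \frac{\gamma(1-\rho)}{1-\rho/\vartheta}\Big\}.\tag{10}$$
*Suppose also that*
$$c_M\ge b,\qquad c_M(1-c_M)\ge\frac\gamma{1-\rho/\vartheta}.\tag{11}$$
*Then for every method with $N\le M$ calls there is a problem on $Q=\mathbb R^{2M+2}\times\mathbb R_+^{M+1}$ satisfying Assumptions 1–3, with $\nabla f(x^*)=0$ and $R_0^2=\sum_jD_j$, on which*
$$\|\hat x-x^*\|^2\ge\sum_{j\ge N}D_j,\qquad f(\hat x)-f(x^*)\ge D_M\Big(c_M-\frac{c_M^2}2-\frac\gamma{2(1-\rho/\vartheta)}\Big).\tag{12}$$

*Proof. Step 1: the function.* Let $e_0,\dots,e_M$ be pairwise orthogonal vectors in the first factor $\mathbb R^{2M+2}$, with $\|e_j\|^2=D_j$. Their directions are chosen in Step 4. Let $e'_0,\dots,e'_M$ be the positive multiples of the coordinate vectors of the second factor with $\|e'_j\|^2=D_j$. With the convention $0^0=1$, define for $0\le j\le M$
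$$t_j=\sum_{l\ge j}e_l,\qquad\psi_j=\sqrt\gamma\sum_{l=0}^M\rho^{\max\{j-l,0\}}e'_l,\qquad g_j=c_je_j+b\,t_{j+1}+\psi_j ,$$
where $t_{M+1}=\psi_{M+1}=g_{M+1}=0$.

Let $P=\operatorname{conv}\{g_0,\dots,g_{M+1}\}$, $x^0=0$, $x^*=-t_0$, and
$$f(x)=\frac\mu2\|x-x^*\|^2+\max_{g\in P}\Big\{\langle g,x-x^*\rangle-\frac12\|g\|^2\Big\}.$$
The second term is convex. Its gradient is the projection $\Pi_P(x-x^*)$, which is 1-Lipschitz. So Assumptions 1 and 2 hold. Since $0\in P$, we have $f(x^*)=0$ and $\nabla f(x^*)=0$.

*Step 2: monotonicity.* Put $F_i(j)=\langle g_j,t_0-g_i\rangle$. We claim that
$$F_i(j)\ge F_i(j+1)\qquad(0\le i\le j\le M).\tag{13}$$
Let $S_j=\langle g_j,t_0\rangle=c_jD_j+b\sum_{l>j}D_l$. For $i\le j\le M$, orthogonality gives
$$F_i(j)=(1-b)S_j-\mathbf 1_{\{i=j\}}\,c_j(c_j-b)D_j-\langle\psi_j,\psi_i\rangle .$$
Let $j<M$. Then $S_j-S_{j+1}=c_jD_j-(c_{j+1}-b)D_{j+1}$, and
$$\langle\psi_j-\psi_{j+1},\psi_i\rangle=\gamma(1-\rho)\sum_{l\le j}\rho^{\,j-l+\max\{i-l,0\}}D_l .$$
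Since $D_l\le\vartheta^{\,l-j}D_j$ for $l\le j$, this is at most $\gamma(1-\rho)D_j/(1-\rho/\vartheta)$. For $i=j$ it is at most $\gamma(1-\rho)D_j/(1-\rho^2/\vartheta)$. So (10) gives (13) for $j<M$.

In the same way,
$$\langle\psi_M,\psi_i\rangle\le\gamma D_M/(1-\rho/\vartheta)\qquad(i\le M).\tag{14}$$
By (11) and (14),
$$F_i(M)\ge c_M(1-c_M)D_M-\langle\psi_M,\psi_i\rangle\ge0=F_i(M+1).$$
This completes the proof of (13).

*Step 3: one call reveals one vector.* Let $k\le M$, and let $x\in Q$ be orthogonal to $e_k,\dots,e_M$. Put $d=x-x^*=x+t_0$. Write the projection of $d$ onto $\operatorname{conv}\{g_0,\dots,g_k\}$ as a convex combination $\bar g=\sum_{i\le k}\xi_ig_i$. Then $\langle d-\bar g,g_j-\bar g\rangle\le0$ for $j\le k$.

Now let $k<j\le M+1$. We have $\psi_j\le\psi_k$ coordinatewise, and the second block of $x$ is nonnegative. So $\langle x,g_j-g_k\rangle=\langle x,\psi_j-\psi_k\rangle\le0$. By (13),
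$$\langle d-\bar g,\ g_j-g_k\rangle\le\sum_{i\le k}\xi_i\big(F_i(j)-F_i(k)\big)\le0 .$$
Hence $\langle d-\bar g,g_j-\bar g\rangle\le0$ for every $j$. This means $\bar g=\Pi_P(d)$, and so $\nabla f(x)=\mu d+\bar g$.

For each $l>k$, the coefficient of $e_l$ in $\nabla f(x)$ is $\mu+b=\beta$. The coefficient of $e'_l$ is at least $\sqrt\gamma$. Therefore
$$\|\nabla f(x)\|^2\ge(\beta^2+\gamma)\|t_{k+1}\|^2=\hat\varepsilon^{-2}\|\beta t_{k+1}\|^2 .$$
So Assumption 3 admits the answer
$$\widetilde\nabla f(x)=\nabla f(x)-\beta t_{k+1}=\mu(x+t_0-t_{k+1})+\sum_{i\le k}\xi_i(g_i-b\,t_{k+1}).\tag{15}$$
For $i,j\le k$, the numbers $\|d\|$, $\langle g_i,d\rangle$ and $\langle g_i,g_j\rangle$ are determined by $x$ and $e_0,\dots,e_k$. They determine $f(x)$ and a valid choice of the weights $\xi_i$. Thus $f(x)$ and (15) can be computed without knowing the directions of $e_{k+1},\dots,e_M$.

*Step 4: the resisting oracle.* We may assume that the method makes exactly $N$ calls, numbered $0,\dots,N-1$. At call $k$, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all queries so far, including the current one. Answer with $f(x)$ and (15). If the point was queried before, repeat the earlier answer instead.

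When the method returns $\hat x$, choose $e_N,\dots,e_M$ orthogonal to each other, to the earlier $e_j$, to all queries and to $\hat x$. The dimension $2M+2$ suffices. At points that were not queried, let the oracle be exact. By Step 3, all answers agree with the final function.

Since $\hat x$ is orthogonal to $e_N,\dots,e_M$, the first bound in (12) holds. Also $\langle g_M,\hat x\rangle=\langle\psi_M,\hat x\rangle\ge0$, so
$$f(\hat x)\ge\langle g_M,t_0\rangle-\tfrac12\|g_M\|^2=c_MD_M-\tfrac12c_M^2D_M-\tfrac12\|\psi_M\|^2 .$$
With (14), this gives the second bound. ∎

**Full proof of Theorem 4.1**

Take $\mu=0$, $M=N$, $\vartheta=1$ and $\beta=b=\hat\varepsilon^2$. Then $\gamma=b(1-b)$.

*(a)* Take $\rho=0$ and $c_j=b$ for all $j$. Let $D_j=1$ for $j<N$ and $D_N\ge1$. Then (10) and (11) hold with equality, and (12) gives $f(\hat x)-f(x^*)\ge bD_N/2$. Since $R_0^2=N+D_N$, letting $D_N\to\infty$ proves (a).

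*(b)* Suppose that $D_j$ is nondecreasing and $c_j\le1$. Then $c_j(c_j-b)\le(1-b)c_j^2$, so (10) follows from
$$c_jD_j-c_{j+1}D_{j+1}\ge D_j\max\Big\{c_j^2-\frac{\rho b}{1+\rho},\ 0\Big\}.\tag{16}$$
Fix $s'\in(0,s)$ and $\varphi_0\in(0,\pi/4)$. Fix $\rho<1$ with $s'^2<2\rho s^2/(1+\rho)$. Put
$$\varphi_j=\min\Big\{\varphi_0+\frac{s'j}N,\ \frac\pi4\Big\},\qquad c_j=\frac{s'}N\cot\varphi_j,\qquad D_j=\frac1{\cos^2\varphi_j}.$$
Then $c_jD_j=\frac{s'}NV(\varphi_j)$, where $V=\tan+\cot$ and
$$V'(\varphi)=-\frac{\cot^2\varphi-1}{\cos^2\varphi}.$$
The function $\varphi\mapsto V(\min\{\varphi,\pi/4\})$ is nonincreasing, so the left side of (16) is nonnegative. It is continuously differentiable for $\varphi>0$, because $V'(\pi/4)=0$. Hence, uniformly in $j$,
$$N^2(c_jD_j-c_{j+1}D_{j+1})=D_j\big(s'^2\cot^2\varphi_j-s'^2\big)+o(1).$$
On the other hand,
$$N^2D_j\Big(c_j^2-\frac{\rho b}{1+\rho}\Big)=D_j\Big(s'^2\cot^2\varphi_j-\frac{2\rho s^2}{1+\rho}\Big).$$
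By the choice of $\rho$, (16) holds for all large $N$. So does (11), since $c_N$ is of order $1/N$ while $b,\gamma=O(N^{-2})$.

Lemma 6.2 now gives
$$f(\hat x)-f(x^*)\ge(1-o(1))\frac{s'}NV(\varphi_N),\qquad R_0^2=(1+o(1))\frac N{s'}\int_{\varphi_0}^{\varphi_0+s'}\frac{d\varphi}{\cos^2\min\{\varphi,\pi/4\}}.$$
Let $N\to\infty$, and then $\varphi_0\to0$ and $s'\to s$. We obtain
$$\liminf_{N\to\infty}N^2\mathcal E_N\ge s^2\,V(\min\{s,\pi/4\})\Big/\int_0^s\frac{d\varphi}{\cos^2\min\{\varphi,\pi/4\}} .$$
The right side equals $s^2/\sin^2s$ for $s\le\pi/4$, and $s^2/(s+\frac12-\frac\pi4)$ for $s\ge\pi/4$. Since $s^2/N^2=\hat\varepsilon^2/2$, this and (a) prove (b). ∎

**Full proof of Theorem 4.2**

Take $\vartheta=(1+2r\sqrt q)^{-1}$, $D_j=\vartheta^j$, $c_j=\bar c\sqrt q$ and $\beta=\bar\beta q$, where
$$(\bar c,\bar\beta)=\begin{cases}\big(\sqrt{1-\sigma^2/2},\ \sigma^2\big),&\sigma\le1,\\ \big(1/\sqrt2,\ \sigma\big),&\sigma\ge1.\end{cases}$$
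Conditions (10) and (11) then do not depend on $j$ or $M$.

Fix $\rho<1$ and let $q\to0$. Then $\vartheta\to1$, $\mu/q\to1$ and $\gamma/q\to\bar\beta^2/\sigma^2$. The two sides of (10), divided by $q$, tend to
$$2r\bar c+\bar\beta-1\qquad\text{and}\qquad\max\Big\{\bar c^2+\frac{\bar\beta^2}{\sigma^2(1+\rho)},\ \frac{\bar\beta^2}{\sigma^2}\Big\}.$$
In both ranges of $\sigma$, the first expression equals $1+2\bar c\,(r-r_*(\sigma))>1$. The second tends to 1 as $\rho\to1$.

We can therefore fix $\rho<1$ so that $\rho<\vartheta$ and (10) hold for all sufficiently small $q$. Condition (11) also holds for small $q$, since $c_M$ is of order $\sqrt q$ while $b,\gamma=O(q)$.

Given $N$, choose $M\ge N$ with $\vartheta^{M-N+1}\le1/2$. By (12),
$$\frac{\|\hat x-x^*\|^2}{R_0^2}\ge\frac{\vartheta^N-\vartheta^{M+1}}{1-\vartheta^{M+1}}\ge\frac{\vartheta^N}2 .$$
The bound on $\mathcal E_N$ follows from $f(\hat x)-f(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$. ∎
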